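\documentclass[journal]{IEEEtran}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimax Classifier for Many Classes:\\ The Size and the Number of Sub-problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two classes, Wang and Tang reduced the search for a minimax classifier over many cost matrices to sub-problems with at most two matrices, and asked for a multi-class extension. This study determines how much any such reduction can gain when there are many classes. Suppose that there are $K$ classes, $k$ cost matrices, and an exact solver for minimax sub-problems over $r$ linear combinations of these matrices. We prove that a deterministic reduction needs
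\[
\Theta\left(\frac{\ln k}{\eps\ln\left(1+\eps\max\{1,r/\ln K\}\right)}\right)
\]
calls to come within $\eps$ of the minimax cost, provided that $k$ is at most polynomial in $K$, and $r$ and $1/\eps$ are at most a small power of $\min\{k,K\}$. Thus a solver for pairs, or even for $\ln K$ matrices, saves only a constant factor over standard cost-sensitive learning. Larger sub-problems give a linear speed-up until $r=(\ln K)/\eps$, and only a logarithmic one afterwards. For $r\gg\ln K$, the lower bound exceeds what follows from the support-size argument of Klein and Young, and the upper bound improves on multiplicative weights.
\end{abstract}

\section{Introduction}
The errors of a classifier rarely cost the same \cite{Elkan}, and their costs are seldom known exactly. When several cost matrices are plausible, a cautious choice is the classifier whose largest cost is smallest. Training against all the matrices at once is difficult, so it is natural to split the task into sub-problems with few matrices each.

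Wang and Tang \cite{WT} showed that this works very well for two classes. If the Pareto front is convex, the minimax classifier is the solution of a sub-problem with one or two matrices. They proposed two directions for further work, namely to design solvers for pairs of matrices and to extend the analysis to more classes. Together these raise a question. With many classes, how much is a solver for two matrices, or for $r$ matrices, actually worth?

For $r=1$ the answer is known. Multiplicative weights finds a randomized classifier within $\eps$ of the minimax cost over $k$ matrices with $O(\eps^{-2}\ln k)$ calls \cite{FS,Chen}, and Klein and Young \cite{KY} proved a matching lower bound. For larger $r$, their argument gives only $\Omega(r^{-1}\eps^{-2}\ln k)$. This leaves a gap of a factor $r$, and it does not exclude that a constant number of moderately large sub-problems always suffices.

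The aim of this work is to close that gap. The answer depends on the number $K$ of classes through
\begin{equation}\label{rho}
\rho=\min\left\{1,\frac{\ln K}{r}\right\}.
\end{equation}
We construct a set of cost matrices on which every deterministic reduction needs $\Omega(\ln\min\{k,K\}/(\eps\ln(1+\eps/\rho)))$ calls, even if each sub-problem is solved exactly and may use any $r$ linear combinations of the given matrices. We then give a framework with $O(1+\ln k/(\eps\ln(1+\eps/\rho)))$ calls. We also show that sub-problems with completely arbitrary matrices can save at most logarithmic factors more.

Section II gives the notation and reviews related work. Section III proves the bounds. Section IV compares them with earlier ones, and Section V discusses what remains open.

\section{Preliminaries and Related Works}
We first fix the notation and collect some standard facts. We then review the two lines of work closest to this study.

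\subsection{Preliminaries}
Fix a dataset with $K\ge2$ classes. The confusion matrix $x(h)$ of a possibly randomized classifier $h$ is the joint distribution of the true and the predicted label. It lies in the simplex $\Delta$ of distributions on $K^2$ points. A cost matrix $C$ has zero diagonal and entries in $[0,1]$, and the cost of $h$ per instance is $L(h,C)=\ip{C}{x(h)}$. The hypothesis space $\cH$ is closed under random mixtures, and its confusion matrices form a compact set. This is the multi-class form of the convexity assumption of \cite{WT}.

Norms and distances are Euclidean unless marked otherwise. We write $Q=\{-1,1\}^n$, and $\xi$ is a uniform point of $Q$. A set $A\subseteq Q$ has \emph{density} $|A|/2^n$ and \emph{centroid} $y_A=\E[\xi\mid\xi\in A]$. Besides the inequalities of Hoeffding and Chernoff, we use the following facts.

\begin{enumerate}
\item[F1.] If $A\subseteq Q$ has density $\delta>0$, then $\E\dist(\xi,\conv A)^2\le16\ln(1/\delta)$. This follows from Talagrand's convex distance inequality \cite{Tal}.
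\item[F2.] For the same $A$, $\|y_A\|^2\le2\ln(1/\delta)$. Indeed, Jensen's inequality gives $e^{\ip{\theta}{y_A}}\le e^{\|\theta\|^2/2}/\delta$, and we take $\theta=y_A$.
\item[F3.] If $\E X=0$ and $\E X^4\le\kappa(\E X^2)^2$ with $\kappa\ge1$, then $\Pr(X\ge0)\ge1/(4\kappa)$. This follows from H\"older's inequality and $\E X_+=\E|X|/2$.
\item[F4.] If $P'(E)\ge\theta>0$, then $P(E)\ge\exp(-(\KL(P'\|P)+\ln2)/\theta)$. This follows from data processing for the event $E$.
\item[F5.] For $n\ge2$, halfspaces cut out at most $2^{n^2}$ subsets of $Q$ \cite{Cover}.
\item[F6.] A symmetric convex body $M$ of dimension at most $n$ satisfies $\mathcal E\subseteq M\subseteq\sqrt n\,\mathcal E$ for some centered ellipsoid $\mathcal E$ \cite{John}.
\end{enumerate}

\subsection{Sub-problems with One Cost Matrix}
Repeatedly replacing many linear objectives by one weighted average is the basis of Lagrangian relaxation, constraint aggregation \cite{EKR} and multiplicative weights \cite{FS}. Chen et al.\ \cite{Chen} apply this idea to robust learning, and Narasimhan et al.\ \cite{Nar} to general functions of the confusion matrix.

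The closest lower bound is that of Klein and Young \cite{KY}. They show that in suitable random games with $k$ objectives, every $\eps$-optimal mixture uses $\Omega(\eps^{-2}\ln k)$ pure strategies, as long as $1/\eps$ is at most a small power of $k$. A sub-problem with $r$ objectives has an optimal solution that mixes at most $r$ pure strategies, so $\Omega(r^{-1}\eps^{-2}\ln k)$ calls are needed. To go beyond this count, we build the hypothesis space while answering the queries, as in the resisting oracles of Nemirovski and Yudin \cite{NY}.

\subsection{Sub-problems with Several Cost Matrices}
The reduction of \cite{WT} is a Helly-type statement. With $K$ classes, Helly's theorem shows that at most $K^2$ of the matrices determine the minimax cost, so we consider $r\le K^2$. Clarkson's algorithm \cite{Clarkson} solves such problems exactly by sampling and reweighting constraints, but its sub-problems have size quadratic in the dimension. Our framework uses the same two ingredients with much smaller sub-problems.

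Goerigk and Chassein \cite{GC} average $k$ scenarios in $r$ groups and obtain a factor $k/r$ from one call. Falck and Orton \cite{FO} need $O(\eps^{-1-1/b}\ln k)$ calls to an oracle that handles a whole distribution over $b$-tuples of constraints. Such a call is not, in general, a sub-problem with few matrices. We know of no earlier matching bounds as a function of $r$.

\section{The Number of Sub-problems}
\subsection{Problem Formulation}
Given a list $U=(C_1,\dots,C_k)$ of cost matrices, let
\[
\OPT(\cH)=\min_{h\in\cH}\max_{C\in U}L(h,C).
\]
A \emph{reduction} knows $U$ and the dataset, but has access to $\cH$ only through a solver. In one call it chooses $D_1,\dots,D_r$ in the linear span of $U$ and receives some
\begin{equation}\label{call}
h\in\argmin_{h'\in\cH}\max_{j\le r}L(h',D_j),
\end{equation}
together with $x(h)$. Calls may be adaptive, and all other computation is free. For every $\cH$ and all valid answers, the reduction must output a member of $\cH$ whose largest cost over $U$ is at most $\OPT(\cH)+\eps$. Let $\mathsf N(k,K,r,\eps)$ be the least number of calls with which a deterministic reduction can do this for every $U$.

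Our lower bounds use the following embedding. Take $g_1,\dots,g_d\in[-1,1]^{k'}$ with $d<K$ and $k'\le k$. The dataset has one instance of each class, and labels are added modulo $K$. For $i\le k'$ and $1\le j\le d$, put
\[
C_i(y,y+j)=(1+g_j(i))/2,
\]
and give all other errors the cost $1/2$. Repeat matrices to bring their number to $k$. For a distribution $\pi$ on $\{1,\dots,d\}$, let $h_\pi$ predict the true label $y$ with probability $1/2$, and $y+j$ with probability $\pi_j/2$. Then
\begin{equation}\label{embed}
L(h_\pi,C_i)=\frac14+\frac{\ell_i}{4},\qquad \ell=\sum_j\pi_jg_j.
\end{equation}
We call $\ell$ the \emph{loss vector} of $h_\pi$. Every point of $\conv\{g_1,\dots,g_d\}$ is a loss vector.

We will produce answers that are valid for two spaces $\cH'\subseteq\cH$ with
\begin{equation}\label{gap}
\OPT(\cH')>\OPT(\cH)+2\eps.
\end{equation}
The reduction then gives the same output for both. This output must belong to $\cH'$, so it fails for $\cH$. In fact, the reduction cannot even estimate the minimax cost within $\eps$.

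\subsection{Lower Bound}
A random vector $\zeta\in\{-1,0,1\}^n$ is \emph{$\rho$-sparse} if its coordinates are independent and equal each of $1$ and $-1$ with probability $\rho/2$. In Lemmas \ref{room} to \ref{mix}, $\rho\in(0,1]$ and $r$ are free parameters.

The plan is to reveal one new loss vector per call, close to a multiple of a $\rho$-sparse vector. A mixture of few such vectors has a large coordinate. The difficulty is that each answer must remain exactly optimal after the later vectors are added, and the number of earlier calls can be far larger than $r$. We handle all earlier calls at once by keeping the later vectors in the convex hull of a dense subset of $Q$.

For $A\subseteq Q$, define
\[
M_A=\{u:\ y_A+u\in\conv A,\ y_A-u\in\conv A\}.
\]
This is the Macbeath region \cite{Mac} at the centroid, translated to the origin. It is a symmetric convex subset of $[-1,1]^n$. The first lemma shows that it comes close to a typical sparse vector, even after $r$ linear constraints are imposed.

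\begin{lemma}\label{room}
Let $n\ge2$, let $A\subseteq Q$ have density at least $1/n$, and let $W$ be a subspace of codimension at most $r$. If $\zeta$ is $\rho$-sparse, then
\[
\E\dist(\zeta/6,M_A\cap W)^2\le c_1\rho\,(r+\ln n)
\]
for an absolute constant $c_1$.
\end{lemma}
\begin{proof}
Write $M=M_A$, and let $\circ$ denote the coordinatewise product.

\emph{Step 1: sign vectors.} For $y\in\conv A$ and $\omega\in\R^n$, put
\begin{align*}
M(y)&=\{u:y\pm u\in\conv A\},\\
F(y,\omega)&=\E\dist(\omega\circ\xi,M(y))^2 .
\end{align*}
The set of pairs $(y,u)$ with $u\in M(y)$ is convex, so $F$ is jointly convex.

Let $X,X'$ be independent and uniform on $A$. Let $Y=(X+X')/2$, and let $\Omega$ be the indicator vector of the zero coordinates of $Y$. For a possible value $y$ of $Y$, with zero set $J(y)$, let $\delta(y)$ be the fraction of sign vectors $v$ on $J(y)$ such that $y\pm v\in A$. These vectors lie in $M(y)$, so F1 gives $F(Y,\Omega)\le16\ln(1/\delta(Y))$. Since $\Pr(Y=y)=\delta(y)2^{|J(y)|}/|A|^2$,
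\[
\E\frac1{\delta(Y)}\le\sum_{y\in\{-1,0,1\}^n}\frac{2^{|J(y)|}}{|A|^2}=\frac{4^n}{|A|^2}\le n^2 .
\]
Two applications of Jensen's inequality give $F(y_A,\E\Omega)\le32\ln n$. Moreover $\E\Omega_i=(1-y_A(i)^2)/2$, so by F2,
\[
\|\xi/2-(\E\Omega)\circ\xi\|^2=\tfrac14\sum_iy_A(i)^4\le\tfrac12\ln n .
\]
The triangle inequality in $L^2$ yields
\begin{equation}\label{step1}
\E\dist(\xi/2,M)^2\le41\ln n .
\end{equation}

\emph{Step 2: the subspace.} Let $v(\xi)$ be the point of $M$ nearest to $\xi/2$. Call $\xi$ \emph{good} if $\|v(\xi)-\xi/2\|\le R_0=13\sqrt{\ln n}$. By (\ref{step1}), this has probability at least $3/4$. Put
\[
R=R_0+\sqrt{r+1},\qquad M'=\{u\in M:\|u\|\le R\},
\]
and let $\phi(\theta)=\max_{u\in M'}\ip{\theta}{u}$. For every $\theta$,
\begin{equation}\label{tail}
\Pr\big(\xi\text{ is good and }\ip{\theta}{v(\xi)}>\phi(\theta)\big)<e^{-2r-2}.
\end{equation}
Otherwise, the mean of $v(\xi)$ on this event would lie in $M$ and, by F2, have norm at most $R$. It would belong to $M'$, contrary to the definition of $\phi$.

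The function $\phi$ is a seminorm on $W^\perp$. Its kernel is orthogonal to $M$, because $M'$ contains a positive multiple of $M$. The quotient by this kernel has dimension at most $r$, so its unit sphere has a $1/2$-net of size at most $5^r$. Apply (\ref{tail}) to the net and use $5^re^{-2r-2}<1/4$. With probability at least $1/2$, $\xi$ is good and
\[
\ip{\theta}{v(\xi)}\le2\phi(\theta)\quad\text{for all }\theta\in W^\perp .
\]
For such a $\xi$, separation in $W^\perp$ gives $w\in2M'$ with $v(\xi)-w\in W$. The point $(v(\xi)-w)/3$ lies in $M\cap W$, at distance at most $(R_0+2R)/3\le R$ from $\xi/6$.

Thus $\dist(\xi/6,M\cap W)\le R$ on a set of density at least $1/2$, and by convexity on the convex hull of that set. By F1,
\begin{equation}\label{step2}
\E\dist(\xi/6,M\cap W)^2\le2R^2+1 .
\end{equation}

\emph{Step 3: sparse vectors.} Let $u(\xi)$ be the point of $M\cap W$ nearest to $\xi/6$, and let $e(\xi)=u(\xi)-\xi/6$. Since $M\cap W$ is symmetric, $e$ is odd. Its Fourier expansion therefore has no constant term:
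\[
e(\xi)=\sum_{T\ne\emptyset}\hat e(T)\prod_{i\in T}\xi_i .
\]
Let $J$ contain each coordinate independently with probability $\rho$, so that $\zeta=\mathbf 1_J\circ\xi$ is $\rho$-sparse. The point $\E[u(\xi)\mid\zeta]$ lies in $M\cap W$ and differs from $\zeta/6$ by $\E[e(\xi)\mid\zeta]$. This conditional expectation keeps exactly the terms with $T\subseteq J$. Hence
\[
\E\big\|\E[e\mid\zeta]\big\|^2=\sum_{T\ne\emptyset}\rho^{|T|}\|\hat e(T)\|^2\le\rho\,\E\|e\|^2 .
\]
Together with (\ref{step2}), this proves the lemma.
\end{proof}

The embedding has room for fewer than $K$ vectors, and these must be fixed before any call is made. We therefore replace the distribution of $\zeta$ by a \emph{list} of $n^5$ independent $\rho$-sparse vectors. A \emph{cell} is a subset of $Q$ that has density at least $1/n$ and is cut out by at most $n$ halfspaces. Below, $o(1)$ refers to $n\to\infty$ and is uniform in the other parameters.

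\begin{lemma}\label{list}
With probability $1-o(1)$, the following holds for every cell $A$ and every subspace $W$ of codimension at most $r$. The average of $\dist(\zeta/12,M_A\cap W)$ over the list is at most $c_2\sqrt{\rho r+\ln n}$, where $c_2$ is an absolute constant.
\end{lemma}
\begin{proof}
By F5 there are at most $2^{n^3}$ cells. Fix one, and let $M=M_A$ and $V=\operatorname{span}M$. Give $V$ the inner product whose unit ball is the ellipsoid $\mathcal E$ of F6. Identify each subspace of $V$ with its orthogonal projection in this inner product. By the usual volume bound, the subspaces of codimension at most $r$ in $V$ have a $1/n$-net in operator norm of size at most $(2n+1)^{n^2}$.

Each $W'$ in the net is the intersection of $V$ with a subspace of codimension at most $r$ in $\R^n$, so Lemma \ref{room} applies to $M\cap W'$. The variable $\dist(\zeta/6,M\cap W')$ lies in $[0,\sqrt n]$. Its list average exceeds its mean by more than $1$ with probability at most $e^{-2n^4}$. By a union bound, with probability $1-o(1)$ this happens for no cell and no member of its net.

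Now let $W$ be arbitrary. Let $\Pi$ be the projection onto $W\cap V$, and let $W'$ be the nearest member of the net. If $u\in M\cap W'$, then $u\in\sqrt n\,\mathcal E$, and so $\Pi u-u\in n^{-1/2}\mathcal E\subseteq n^{-1/2}M$. Hence $\Pi u/2\in M\cap W$ and $\|\Pi u-u\|\le1$. It follows that
\[
\dist(\zeta/12,M\cap W)\le\tfrac12\dist(\zeta/6,M\cap W')+\tfrac12 ,
\]
which proves the claim.
\end{proof}

Next we show that a few members of the list cannot cancel each other. This is a discrepancy argument in the spirit of \cite{KY}.

\begin{lemma}\label{mix}
Let $n^{-1/10}\le a\le1/8$ and $\rho\ge n^{-1/10}$, and let
\[
1\le N\le\frac{\ln n}{64a\ln(1+16a/\rho)} .
\]
With probability $1-o(1)$, every convex combination of $N$ members of the list has at least $n^{2/3}/2$ coordinates that are at least $a/2$.
\end{lemma}
\begin{proof}
Fix $N$ different positions in the list, convex weights $w$, and one coordinate. Let $s_1,\dots,s_N$ be the entries in that coordinate, let $P$ be their law, and let $E$ be the event $\sum_tw_ts_t\ge a$. We claim that $P(E)\ge n^{-1/3}$ for large $n$.

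If some $w_t\ge a$, then $s_t=1$ and the remaining sum is nonnegative with probability at least $\rho/4$, which suffices.

Otherwise, let $P'$ be the law obtained by overwriting each $s_t$ with $1$, independently with probability $b=4a$. The total overwritten weight has mean $4a$ and variance at most $4a^2$. By Chebyshev's inequality, it is at least $a$ with probability at least $5/9$. Given the overwritten positions, the remaining sum is symmetric. Hence $P'(E)\ge1/4$. With $p=\rho/2$, the sum of the two divergences between the laws of one entry is
\[
b(1-p)\ln\Big(1+\frac{b}{p(1-b)}\Big)\le4a\ln\Big(1+\frac{16a}{\rho}\Big).
\]
So $\KL(P'\|P)\le(\ln n)/16$, and F4 gives $P(E)\ge n^{-1/4}/16$. The claim follows.

The $n$ coordinates are independent. By Chernoff's bound, fewer than $n^{2/3}/2$ of them reach $a$ with probability at most $\exp(-n^{2/3}/8)$. Take a union bound over at most $n^{5N}$ choices of positions and over an $a/2$-net of weights in the $\ell_1$ norm, of size at most $(5/a)^N$. Since $N\le a^{-2}\ln n\le n^{1/5}\ln n$, the total probability is $o(1)$. Passing from the net to arbitrary weights changes each coordinate by at most $a/2$.
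\end{proof}

The differences between our loss vectors and the list vectors must also fit into the embedding. For this we use a known property of random sign polytopes \cite{GH,LPRT}. We include a proof of the form that we need.

\begin{lemma}\label{dense}
For $n\ge2$ and $\tau\ge0$, there is a set $\Sigma\subseteq Q$ of size at most $145n^2e^\tau$ whose convex hull contains every $z$ with $\|z\|_\infty\le1/2$ and $\|z\|^2\le\tau$.
\end{lemma}
\begin{proof}
Let $P_z$ be the product law on $Q$ with mean $z$. Each centered coordinate has variance at least $3/4$ and modulus at most $3/2$. Its fourth moment is thus at most three times its squared variance, and the same holds for every linear combination of the coordinates. By F3, every closed halfspace containing $z$ has $P_z$-measure at least $1/12$.

The likelihood ratio of $P_z$ to the uniform law has second moment $\prod_i(1+z_i^2)\le e^\tau$. By the Cauchy--Schwarz inequality, such a halfspace has density at least $e^{-\tau}/144$. By F5, $\lceil144n^2e^\tau\rceil$ uniform points meet all halfspaces of at least this density with positive probability. In that case no hyperplane separates any such $z$ from their convex hull.
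\end{proof}

We can now construct the solver.

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $q=\min\{k,K\}$, $0<\eps\le\eps_0$ and $\max\{r,1/\eps\}\le q^{1/64}$. With $\rho$ as in (\ref{rho}),
\[
\mathsf N(k,K,r,\eps)\ge\frac{c\ln q}{\eps\ln(1+\eps/\rho)} .
\]
\end{theorem}
\begin{proof}
\emph{The cost matrices.} Let $n$ be the largest power of $4$ with $n^6\le q$. A small $\eps_0$ forces $q$ to be large, so we may assume that $n$ is large, that $\ln n\ge(\ln q)/7$, and that $r,1/\eps,1/\rho\le n^{1/10}$. Put
\begin{gather*}
\Lambda=\rho r+\ln n,\qquad c_3=(\sqrt2+2c_2)^2,\\
B=\max\{4,2\sqrt{c_3}\},\qquad a=1000B\eps,\\
N=\left\lfloor\frac{\ln n}{64a\ln(1+16a/\rho)}\right\rfloor .
\end{gather*}
We may assume $a\le1/64$. Then $1\le N<n/2$, and $\Lambda\le2\min\{\ln K,n^{1/10}\}$.

Fix a list satisfying Lemmas \ref{list} and \ref{mix}, and take $\Sigma$ from Lemma \ref{dense} with $\tau=(\ln K)/2$. Together they contain at most $n^5+145n^2\sqrt K\le146K^{5/6}<K$ vectors. Use these as $g_1,\dots,g_d$, with $k'=n$.

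Call $v\in\R^n$ \emph{admissible} if $v=\zeta/12+z$ with $\zeta$ in the list, $\|z\|_\infty\le2$ and $\|z\|^2\le c_3\Lambda$. Both $z/B$ and $0$ then lie in $\conv\Sigma$, so $v/(2B)$ is a loss vector. For every admissible $v$, and for $v=0$, fix a classifier with loss vector $v/(2B)$. We describe these classifiers and their mixtures by the corresponding vectors $v$. Their costs are $1/4+v_i/(8B)$.

\emph{Answering a call.} Consider a reduction with at most $N$ calls, and add dummy calls so that there are exactly $N$. Before call $t$ we have admissible vectors $v^1,\dots,v^{t-1}$ and a set $A_t\subseteq Q$. This set is cut out by $t-1$ halfspaces and has density at least $1-(t-1)/n$. Initially $A_1=Q$.

The queried matrices lie in the span of $U$. The objective of the call is therefore a maximum $f(v)$ of $r$ affine functions of $v$. Let $W$ be the common kernel of their linear parts.

A \emph{cap} is an intersection of $A_t$ with a halfspace that has density at least $1/n$. Every cap is a cell, and $A_t$ itself is a cap. Let $Y$ be the convex hull of the centroids of all caps. Let $p$ minimize $f$ over
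\[
Z=\conv\big(Y\cup\{v^1,\dots,v^{t-1}\}\big).
\]
By the optimality condition, $f$ has a subgradient $\theta\in W^\perp$ at $p$ such that $Z$ lies in the halfspace
\[
G_t=\{v:\ip{\theta}{v}\ge\ip{\theta}{p}\}.
\]
Note that $f\ge f(p)$ on all of $G_t$.

Write $p$ as a convex combination of $v^1,\dots,v^{t-1}$ and a point $y\in Y$. Write $y=\sum_A\beta_Ay_A$ with convex weights on caps. By Lemma \ref{list} and Markov's inequality, at least half of the list satisfies
\[
\sum_A\beta_A\dist(\zeta/12,M_A\cap W)\le2c_2\sqrt\Lambda .
\]
Choose such a member $\zeta^t$ at a position not used before. Let $u_A$ be the point of $M_A\cap W$ nearest to $\zeta^t/12$, and put
\[
v^t=\sum_A\beta_A(y_A+u_A).
\]
Then $v^t\in\conv A_t$ and $v^t-y\in W$. Since $\|y\|\le\sqrt{2\ln n}$ by F2, the vector $v^t$ is admissible.

Replace $y$ by $v^t$ in the expression for $p$, and return the resulting mixture. Its objective value is $f(p)$, because $v^t-y\in W$. For the same reason, $v^t\in G_t$.

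Finally, set $A_{t+1}=A_t\cap G_t$. The removed set has density less than $1/n$. Otherwise it would be a cap whose centroid lies outside $G_t$, although $Y\subseteq G_t$.

\emph{All answers are exact.} The set $A_{N+1}$ has density greater than $1/2$. It therefore contains two opposite points, and $0\in\conv A_{N+1}$. Let $\cH'$ consist of the mixtures of the classifiers for $v^1,\dots,v^N$. Let $\cH$ consist of the mixtures of these and the classifier for $0$.

For each $t$, we have seen that $v^1,\dots,v^t\in G_t$. The later vectors and $0$ lie in $\conv A_{t+1}\subseteq G_t$. So no member of $\cH$ is better for call $t$ than the answer given. That answer belongs to $\cH'$, and is thus valid for both spaces.

\emph{The gap.} Clearly $\OPT(\cH)\le1/4$. A member of $\cH'$ has the form $\bar\zeta/12+\bar z$, where $\bar\zeta$ is a convex combination of $\zeta^1,\dots,\zeta^N$ and $\|\bar z\|^2\le c_3\Lambda$. By Lemma \ref{mix}, at least $n^{2/3}/2$ coordinates of $\bar\zeta/12$ are at least $a/24$. At most $48^2c_3\Lambda/a^2=O(n^{3/10})$ coordinates of $\bar z$ are below $-a/48$. Some coordinate of the sum is therefore at least $a/48$, and
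\[
\OPT(\cH')\ge\frac14+\frac{a}{384B}>\frac14+2\eps .
\]
This is (\ref{gap}), so more than $N$ calls are needed. The theorem follows from $\ln(1+\kappa u)\le\kappa\ln(1+u)$ for $\kappa\ge1$ and $u\ge0$.
\end{proof}

Theorem \ref{lower} covers sub-problems made of the original matrices, as in \cite{WT}, and of any weighted combinations of them. One may also allow matrices unrelated to $U$. The dependence on $r$ and $\eps$ then survives up to logarithmic factors.

\begin{theorem}\label{arbitrary}
Under the assumptions of Theorem \ref{lower}, a deterministic reduction that may use arbitrary $K\times K$ matrices in (\ref{call}) needs $\Omega(1/\eps+1/(r\eps^2))$ calls.
\end{theorem}
\begin{proof}
Take $n$ as before, and use the embedding with $d=n$. Every queried cost is an affine function of $\pi$. By (\ref{embed}) and (\ref{gap}), it suffices to obtain a gap greater than $8\eps$ in $\max_i\ell_i$. We treat the two terms separately.

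\emph{The term $1/(r\eps^2)$.} This is the support-size argument. Let $H$ be the $n\times n$ Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its rows are orthogonal, and each sums to $\sqrt n$. Let the $g_j$ be the columns of $H$ stacked on $-H$, so that $\max_i\ell_i=\|H\pi\|_\infty\ge\|\pi\|$.

Let $\cH$ contain all $h_\pi$. Each call is a linear program over the simplex, and it has an optimal basic solution with at most $r$ nonzero weights. Return that solution, and let $\cH'$ consist of the mixtures of the answers. After $N\le1/(100r\eps^2)$ calls, each member of $\cH'$ has $\|\pi\|\ge(rN)^{-1/2}\ge10\eps$. The uniform $\pi$ has value $n^{-1/2}<\eps$.

\emph{The term $1/\eps$.} Let $N=\lfloor1/(120\eps)\rfloor$. Apply Lemma \ref{list} with sparsity parameter $1$ and codimension $rN+1$ to the cell $Q$, for which $M_Q=[-1,1]^n$. By Hoeffding's inequality, we may also assume that the list vectors have inner products at most $n^{3/5}$ in modulus with each other and with $\mathbf 1$. Let the $g_j$ be the columns of the matrix whose rows are the list vectors. Then $k'=n^5$, and the coordinates of $\ell$ are the numbers $\ip{\zeta}{\pi}$.

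At call $t$, let $W_t$ be the subspace orthogonal to $\mathbf 1$ and to the linear parts of all costs queried so far, including the present ones. Choose an unused list vector $\zeta^t$ and $u^t\in[-1,1]^n\cap W_t$ with $\|u^t-\zeta^t/12\|=O(n^{1/10})$. Put $\pi^t=(\mathbf 1+u^t)/n$, and return an optimal mixture of $\pi^1,\dots,\pi^t$.

Under the matrices of call $t$, the uniform distribution and all later $\pi^s$ have the same costs as $\pi^t$. So the answers are valid for $\conv\{\pi^1,\dots,\pi^N\}$, both with and without the uniform distribution added. Up to an error $O(n^{-2/5})$, $\ip{\zeta^s}{\pi^t}$ equals $1/12$ if $s=t$ and $0$ otherwise. Every mixture of the $\pi^t$ has a weight of at least $1/N$, and hence has value at least $10\eps-O(n^{-2/5})$. The uniform distribution has value $O(n^{-2/5})$. Since $\eps\ge n^{-1/10}$, the gap exceeds $8\eps$.
\end{proof}

\subsection{Matching Upper Bound}
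We now show that Theorem \ref{lower} cannot be improved. Given a distribution $\lambda$ on $U$, a \emph{batch} is the average of $m$ independent matrices drawn from $\lambda$. The next lemma says that no classifier can do much worse on a fresh batch than on the worst of $r$ sampled batches. Its proof follows the usual analysis of margins of convex combinations \cite{KP}.

\begin{lemma}\label{batch}
Let $r\le K^2$, and let $D,D_1,\dots,D_r$ be independent batches. With probability at least $1/2$ over $D_1,\dots,D_r$, every $x\in\Delta$ satisfies
\[
\E_D\Big(\ip{D}{x}-\max_j\ip{D_j}{x}\Big)_+\le30\sqrt{\frac{\ln K}{rm}} .
\]
\end{lemma}
\begin{proof}
Subtracting $\E D$ from all batches does not change the left side, so assume that they are centered. Put $b=\sqrt{\ln(8rK^2)/(2m)}$. By Hoeffding's inequality, with probability at least $3/4$ all entries of all $D_j$ lie in $[-b,b]$.

Let $\mathcal F$ consist of the zero function and the functions $f(D)=\ip{D}{x}-s$ with $x\in\Delta$ and $|s|\le b$. Let
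\[
\Phi=\sup_{f\in\mathcal F}\Big(\E f(D)_+-\frac1r\sum_jf(D_j)_+\Big)\ge0 .
\]
The map $u\mapsto u_+$ is $1$-Lipschitz. With independent uniform signs $\sigma_j$, the symmetrization and contraction inequalities \cite{LT} give
\begin{align*}
\E\Phi&\le2\,\E\sup_{f\in\mathcal F}\frac1r\sum_j\sigma_jf(D_j)\\
&\le2\,\E\Big\|\frac1r\sum_j\sigma_jD_j\Big\|_\infty+\frac{2b}{\sqrt r}\le\frac{4b}{\sqrt r}.
\end{align*}
The last step holds because each of the $K^2$ entries of the average is subgaussian with variance parameter $1/(4rm)$. Hence $\Phi\le16b/\sqrt r$ with probability at least $3/4$.

When both events hold, take $s=\max_j\ip{D_j}{x}\in[-b,b]$. The empirical term vanishes, and $\ln(8rK^2)\le7\ln K$ gives the claim.
\end{proof}

With the right batch size, this bound guarantees a large step of multiplicative weights. Let $0<\eps\le1$, take $\rho$ from (\ref{rho}), and put
\begin{equation}\label{params}
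m=\left\lceil\frac{2^{45}(\rho+\eps)}{\eps^2}\right\rceil,\qquad
\gamma=2^{-53}\,\eps\ln\Big(1+\frac\eps\rho\Big).
\end{equation}
We have not tried to optimize the constants.

\begin{lemma}\label{progress}
Let $r\le K^2$. If $\rho=1$, let every $D_j$ equal $\sum_i\lambda_iC_i$. If $\rho<1$, let the $D_j$ be batches satisfying Lemma \ref{batch}. For any $x\in\Delta$, put $z_i=\ip{C_i}{x}-\max_j\ip{D_j}{x}$. Then some $\eta>0$ satisfies
\begin{equation}\label{drop}
\sum_i\lambda_ie^{\eta(z_i-\eps)}\le e^{-\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
The $z_i$ lie in an interval of length $1$. If $\rho=1$, they have mean zero under $\lambda$. Hoeffding's lemma with $\eta=4\eps$ then bounds the sum by $e^{-2\eps^2}\le e^{-\gamma}$.

Let $\rho<1$, and suppose that (\ref{drop}) fails for all $\eta>0$. The Gibbs variational formula states that
\[
-\ln\sum_i\lambda_ie^{\eta(z_i-\eps)}=\min_{\lambda'}\big(\KL(\lambda'\|\lambda)+\eta(\eps-\E_{\lambda'}z)\big).
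\]
The left side is at most $\gamma$ for all $\eta\ge0$. By the minimax theorem, some $\lambda'$ has $\E_{\lambda'}z\ge\eps$ and $\KL(\lambda'\|\lambda)\le\gamma$.

Let $T$ be the sum of $m$ independent draws of $z_i$, and let $V$ be its variance under $\lambda'$. Under $\lambda'$, we have $T\ge m\eps-2$ with probability at least $1/16$. For $V\le1$ this follows from Chebyshev's inequality. For $V>1$ it follows from F3, since the fourth central moment is at most $3V^2+V\le4V^2$.

As $m\eps\ge4$, F4 shows that under $\lambda$,
\[
\Pr(T/m\ge\eps/2)\ge2^{-16}e^{-16m\gamma}.
\]
Under $\lambda$, however, $T/m$ is distributed as $\ip{D}{x}-\max_j\ip{D_j}{x}$ for a fresh batch $D$. Lemma \ref{batch} gives $2^{-17}\eps e^{-16m\gamma}\le30\sqrt{\rho/m}$. With $u=\eps/\rho$, this implies
\[
e^{32m\gamma}\ge\frac{m\eps^2}{2^{44}\rho}\ge2+2u .
\]
Since $m\le2^{46}(\rho+\eps)/\eps^2$, we obtain
\[
\gamma\ge2^{-51}\eps\,\frac{u\ln(2+2u)}{1+u}\ge\frac{2^{-51}}{3}\,\eps\ln(1+u).
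\]
The last step is checked separately for $u\le1$ and $u\ge1$. This contradicts (\ref{params}).
\end{proof}

\begin{theorem}\label{upper}
For all $k,K\ge2$, $1\le r\le K^2$ and $0<\eps\le1$,
\[
\mathsf N(k,K,r,\eps)\le\left\lceil\frac{\ln k}{\gamma}\right\rceil=O\left(1+\frac{\ln k}{\eps\ln(1+\eps/\rho)}\right).
\]
Only convex combinations of the matrices in $U$ are queried.
\end{theorem}
\begin{proof}
We use multiplicative weights with a variable step, as in \cite{FS}. Start with weights $w_i=1$. In round $t$, let $\lambda$ be proportional to $w$, and choose $D_1,\dots,D_r$ as in Lemma \ref{progress}. The condition on them depends only on $U$ and $\lambda$, so they can be chosen deterministically without any call.

Let $h_t$ be the solver's answer, and let $z_{t,i}$ and $\eta_t$ be given by Lemma \ref{progress} for $x(h_t)$. Multiply each $w_i$ by $e^{\eta_t(z_{t,i}-\eps)}$. The total weight is multiplied by at most $e^{-\gamma}$ per round. After $\lceil(\ln k)/\gamma\rceil$ rounds it is at most $1$, so
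\[
\sum_t\eta_t(z_{t,i}-\eps)\le0\quad\text{for every }i .
\]
Since $D_j\in\conv U$, each sub-problem has value at most $\OPT(\cH)$. Hence $L(h_t,C_i)\le\OPT(\cH)+z_{t,i}$. The mixture of the $h_t$ with weights proportional to $\eta_t$ therefore has cost at most $\OPT(\cH)+\eps$ under every $C_i$.
\end{proof}

Theorems \ref{lower} and \ref{upper} together determine the trade-off.

\begin{corollary}\label{main}
Fix $\alpha\ge1$. Under the assumptions of Theorem \ref{lower}, if $k\le K^\alpha$, then up to factors depending only on $\alpha$, $\mathsf N(k,K,r,\eps)$ equals
\[
\begin{cases}
\dfrac{\ln k}{\eps^2}, & r\le\ln K,\\[2.2ex]
\dfrac{\ln k\,\ln K}{r\eps^2}, & \ln K\le r\le\dfrac{\ln K}{\eps},\\[2.2ex]
\dfrac{\ln k}{\eps\ln(1+\eps r/\ln K)}, & r\ge\dfrac{\ln K}{\eps}.
\end{cases}
\]
\end{corollary}
\begin{proof}
We have $\ln q\ge(\ln k)/\alpha$, and $u/2\le\ln(1+u)\le u$ for $0\le u\le1$. The additive $1$ in Theorem \ref{upper} is absorbed because $1+\eps/\rho\le k$.
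\end{proof}

There is no need to search for good batches. Random ones satisfy Lemma \ref{batch} with probability at least $1/2$, and (\ref{drop}) can be tested by a one-dimensional convex search. Repeating the failed rounds at most doubles the expected number of calls. Algorithm \ref{algo} gives the resulting framework.

\begin{algorithm}[h]
\caption{Minimax classification from sub-problems with $r$ cost matrices}
\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} $C_1,\dots,C_k$, sub-problem size $r$, accuracy $\eps$
\STATE set $\rho,m,\gamma$ by (\ref{rho}) and (\ref{params}), and let $\lambda$ be uniform
\FOR{$t=1$ {\bfseries to} $\lceil(\ln k)/\gamma\rceil$}
\REPEAT
\IF{$\rho=1$}
\STATE let every $D_j$ be $\sum_i\lambda_iC_i$
\ELSE
\STATE let each $D_j$ average $m$ draws from $\lambda$
\ENDIF
\STATE obtain $h_t$ from the solver for $D_1,\dots,D_r$
\STATE $z_i=L(h_t,C_i)-\max_jL(h_t,D_j)$ for all $i$
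\UNTIL{some $\eta_t>0$ satisfies (\ref{drop})}
\STATE multiply each $\lambda_i$ by $e^{\eta_tz_i}$ and normalize
\ENDFOR
\STATE {\bfseries Return:} the mixture $\sum_t\eta_th_t/\sum_t\eta_t$
\end{algorithmic}
\end{algorithm}

\section{Comparison of the Bounds}
The results above concern the worst case, and we report no experiments. To show their size, Table \ref{tab} evaluates them for $k=K$ and $\eps=1/\ln K$. The earlier lower bound is the consequence of \cite{KY} described in Section II, and the earlier upper bound is that of multiplicative weights.

\begin{table}[h]
\caption{Order of the number of calls for $k=K$ and $\eps=1/\ln K$}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
$r$ & Earlier lower & Earlier upper & Corollary \ref{main}\\
\midrule
$1$ or $2$ & $\ln^3K$ & $\ln^3K$ & $\ln^3K$\\
$\ln K$ & $\ln^2K$ & $\ln^3K$ & $\ln^3K$\\
$\ln^2K$ & $\ln K$ & $\ln^3K$ & $\ln^2K$\\
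$\ln^3K$ & $1$ & $\ln^3K$ & $\ln^2K/\ln\ln K$\\
$K^{1/100}$ & $1$ & $\ln^3K$ & $\ln K$\\
\bottomrule
\end{tabular}
\end{table}

The first row already follows from earlier work. The second shows that the absence of a speed-up persists up to $r=\ln K$, which counting pure strategies does not detect. In the remaining rows, neither earlier bound has the right order. The last row shows that about $1/\eps$ calls remain necessary even when each sub-problem contains polynomially many matrices.

\section{Conclusions and Discussions}
With two classes, one well-chosen pair of cost matrices determines the minimax classifier \cite{WT}. We have determined how far reductions of this kind can go with many classes. A solver must handle more than a constant multiple of $\ln K$ matrices before it saves more than a constant factor in the worst case. From there the saving is proportional to $r$, until $r$ reaches $(\ln K)/\eps$. Beyond that size, little more is gained in the range studied here.

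Several questions remain. Our lower bounds are for deterministic reductions, and we do not know whether randomization can beat Theorem \ref{lower}. For matrices outside the span of $U$, Theorems \ref{arbitrary} and \ref{upper} differ by logarithmic factors. When $k$ is superpolynomial in $K$, Theorems \ref{lower} and \ref{upper} differ by a factor of order $\ln k/\ln K$. Finally, some restriction on $r$ is necessary, since one call suffices when $r\ge k$, but the exponent $1/64$ is only a product of our proof.

\end{document}
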